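# Min-max-min Robust Minimum Cuts: How Many Cuts Match the Best k?

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the global minimum cut problem with $m$ non-negative cost scenarios. Its min-max-min version asks for $k$ cuts such that the cheapest of them is as cheap as possible in the worst scenario. This problem is polynomially solvable for fixed $m$. We let $m$ grow and ask how many cuts an efficient algorithm must prepare in order to do as well as the best $k$.

For every fixed $k\ge2$, it is NP-hard to come within any finite factor of the optimum with $2k-2$ cuts. In contrast, for every fixed $\varepsilon>0$, a randomized algorithm finds $\lceil(1+\varepsilon)k\ln m\rceil$ cuts that lose nothing in the objective value. Its running time is $N^{O(\log 2k)}$ for input length $N$. If $k$ is part of the input and the randomized Exponential Time Hypothesis holds, then the threshold $k\ln m$ is sharp for quasi-polynomial time, the order of the exponent is optimal, and polynomial time does not suffice even with $k\,m^{o(1)}$ cuts.

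**Keywords** Robust Optimization · $k$-Adaptability · Discrete Uncertainty · Minimum Cut

## 1 Introduction

The costs in a combinatorial problem are often revealed too late to solve the problem from scratch, but early enough to choose from a short list of prepared solutions. Consider a problem

$$\min_{x\in X}\ c^\top x \tag{M}$$

over a set $X$ of binary vectors, where $c$ is only known to belong to $U=\{c_1,\dots,c_m\}$. Preparing a single solution leads to the classical robust problem

$$\min_{x\in X}\ \max_{c\in U}\ c^\top x, \tag{M²}$$

while preparing $k$ solutions leads to

$$\min_{x^{(1)},\dots,x^{(k)}\in X}\ \max_{c\in U}\ \min_{i=1,\dots,k}\ c^\top x^{(i)}. \tag{M³}$$

Problem (M³) was introduced by Buchheim and Kurtz [6] for convex uncertainty sets. Approximation guarantees for that case were given by Kurtz [17], and discrete budgeted uncertainty was studied in [12]. For explicitly listed scenarios, Buchheim and Kurtz [5] showed that (M³) is NP-hard for paths, spanning trees and matchings as soon as $m>k$. One problem in their paper behaves differently. For the global minimum cut problem, a result of Armon and Zwick [3] yields a polynomial algorithm for every fixed $m$ [5, Corollary 4]. If $m$ is part of the input, even (M²) is strongly NP-hard for this problem [1].

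This raises the question whether anything remains of the special status of minimum cuts when there are many scenarios. The min-max-min model suggests a way to measure it. Preparing $m$ cuts, one per scenario, is always sufficient. *How many cuts must an efficient algorithm prepare in order to do as well as the best $k$?*

The closest earlier algorithms build on random contraction [16] and compute a single cut. Aissi et al. [2] and Beideman et al. [4] handle $m$ budget constraints in time $n^{O(m)}$ on graphs with $n$ nodes, by contracting with respect to a criterion in which many nodes exceed the budget; see [7] for hypergraphs. Ghaffari et al. [11] study the hedge cut problem, which in our terms is to minimize the number of scenarios in which a cut has positive cost. They obtain an approximation scheme and a quasi-polynomial exact algorithm by guessing edge classes whose contraction shrinks the graph by a constant factor; see also [10]. Our algorithms combine these two ideas with the greedy set cover method [15]. Quasi-polynomial lower bounds for solving the hedge cut problem exactly go back to Jaffke et al. [14]. Our question requires a large multiplicative gap in the number of cuts, which we obtain from the subspaces contained in a quadric.

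In Section 2, we observe that for paths, spanning trees, matchings and $s$-$t$ cuts, even $k\,m^{1-\varepsilon}$ solutions do not make the problem tractable. In Section 3, we prove for global cuts that any finite approximation is NP-hard with $2k-2$ cuts for fixed $k\ge2$, and with $(1-\varepsilon)k\ln m$ cuts if $k$ is part of the input. In Section 4, we give a randomized algorithm that matches the optimal value with $\lceil(1+\varepsilon)k\ln m\rceil$ cuts. For fixed $\varepsilon$, the exponent of its running time is $O(\log 2k)$. For fixed $k$, even $k+\varepsilon\ln m$ cuts suffice in randomized polynomial time. Finally, in Section 5, we show under the Exponential Time Hypothesis that the exponent must be of order $\log k$ for every algorithm using $O(k\ln m)$ cuts.

To our knowledge, these are the first bounds of this kind for the minimum cut problem. They are tight when $k$ is part of the input. For fixed $k\ge2$, we do not determine the exact number of cuts needed.

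## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes. A *cut* is a set $S$ with $\emptyset\ne S\subsetneq V$, and $\delta(S)$ denotes the set of edges with exactly one end in $S$. The cut *crosses* an edge set $F$ if $F\cap\delta(S)\neq\emptyset$. Scenarios are vectors $c\in\mathbb Z_{\ge0}^E$, and we write $c(S)=\sum_{e\in\delta(S)}c_e$. We allow repetitions in $U$ and assume $m\ge2$ and $1\le k\le m$. The encoding length of the instance is $N$.

The *value* of a family $\mathcal S$ of cuts is $\max_{c\in U}\min_{S\in\mathcal S}c(S)$. We denote by $\operatorname{opt}(k)$ the smallest value of a family of at most $k$ cuts.

A *finite approximation with $K$ cuts*, where $K=K(k,m)$, is an algorithm that returns at most $K$ cuts of value at most $\alpha\operatorname{opt}(k)$. The factor $\alpha<\infty$ may depend on the instance in any way, and the guarantee is only required for sufficiently large $m$. Our lower bounds use only that such an algorithm must reach the value zero if $\operatorname{opt}(k)=0$. All reductions are deterministic. They therefore also apply to randomized algorithms with bounded error, under the randomized version of the respective assumption.

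The first example shows that additional solutions are of little help for several other classical problems.

*Example 1* Let $J$ be a graph on $\{1,\dots,m\}$. For each edge $\{i,j\}$ of $J$, take two parallel edges labeled $i$ and $j$, and connect these pairs in series between nodes $s$ and $t$. Scenario $c_i$ has cost one on the edges labeled $i$ and cost zero elsewhere.

An $s$-$t$ path, or equivalently a spanning tree, selects one end of every edge of $J$. The scenarios in which it has cost zero form an independent set, and every independent set is contained in one of this form. Hence the number of solutions needed for the value zero is the chromatic number of $J$. For every fixed $\varepsilon>0$, this number is NP-hard to approximate within a factor of $m^{1-\varepsilon}$ [20]. Thus a finite approximation with $k\,m^{1-\varepsilon}$ solutions is NP-hard. The same argument applies to perfect matchings, using disjoint pairs of parallel edges, and to $s$-$t$ cuts, using parallel paths of length two. □

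In our reductions, we *glue* complete graphs by choosing a root in each of them and identifying the roots. Let $S$ be a cut of the resulting graph. After complementing if necessary, it does not contain the root. Its intersection $S'$ with one of the complete graphs is then non-empty, and $\delta(S')\subseteq\delta(S)$. We may therefore always assume that each cut *lies in* one of the complete graphs, meaning that it is a non-empty set of non-root nodes of that graph.

*Example 2* Let $(\Omega,\mathcal T)$ be a set cover instance with ground set $\Omega$ and optimal value $\tau$. Glue one single edge for each $T\in\mathcal T$, so that a star results. In the scenario for $\omega\in\Omega$, the edge of $T$ has cost zero if $\omega\in T$ and cost one otherwise. Then $m=|\Omega|$, and the smallest family of value zero has $\tau$ cuts. □

We will use the following result of Dinur and Steurer [8], which builds on the reductions of Feige [9] and Moshkovitz [18]. The lower bound on $|\Omega|$ is part of the construction.

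**Proposition 1 ([8,18])** *Fix $\varepsilon\in(0,1)$ and a language in NP. There is a polynomial-time reduction that maps each word of length $\ell$ to a set cover instance with $|\Omega|\ge\ell$ and a positive integer $\kappa\le|\Omega|$, such that $\tau\le\kappa$ if the word belongs to the language and $\tau>(1-\varepsilon)\kappa\ln|\Omega|$ otherwise.*

## 3 Complexity

Whether $\operatorname{opt}(1)=0$ is easy to decide: the edges that have positive cost in some scenario must form a disconnected spanning subgraph. We now show that the situation changes with the second cut, and that almost doubling the number of cuts does not help.

**Theorem 1** *For every fixed $k\ge2$, it is NP-hard to distinguish between $\operatorname{opt}(k)=0$ and $\operatorname{opt}(2k-2)>0$, even if all costs are zero or one.*

*Proof* We reduce from not-all-equal 3-SAT, which is NP-complete [19]. Each clause consists of three literals on distinct variables, and it is satisfied if they do not all have the same truth value. Let $\Lambda$ be the set of all literals. We write $\bar u$ for the negation of $u$ and set $\bar S=\{\bar u\mid u\in S\}$.

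The idea is to make two cuts force each other to be truth assignments. A *test* is one of the following pairs $(F,F')$ of edge sets in the complete graph on $\Lambda$:

1. $F=\{uv\}$ and $F'=\{\bar uv\}$ for each ordered pair of distinct literals $u,v$, where $F'=\emptyset$ if $v=\bar u$;
2. $F=\{u\bar v\}$ and $F'=\{u\bar w\}$ for each clause $(u,v,w)$;
3. $F=\emptyset$, with $F'$ the set of all edges.

We claim:

(a) If $S$ is the set of true literals of a satisfying assignment, then there is no test for which $S$ crosses both $F$ and $F'$.

(b) If the formula is unsatisfiable, then for any two cuts $S,S'$ of $\Lambda$ there is a test such that $S$ crosses $F$ and $S'$ crosses $F'$.

For (a), one of $u$ and $\bar u$ has the same value as $v$, which settles type 1. In a satisfied clause, $u$ has the same value as $\bar v$ or $\bar w$, which settles type 2. Type 3 is trivial.

For (b), suppose that no such test exists. By the tests of type 1, whenever $S$ separates $u$ from $v$, the literals $\bar u$ and $v$ lie on the same side of $S'$. Hence each of the two sets

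$$\bar S\cup(\Lambda\setminus S)\qquad\text{and}\qquad \overline{\Lambda\setminus S}\cup S$$

is contained in one side of $S'$. Since their union is $\Lambda$, they are the two sides of $S'$, and in particular they are disjoint. It follows that $\bar S=\Lambda\setminus S$ and $S'\in\{S,\Lambda\setminus S\}$. Thus $S$ is a truth assignment. It gives the same value to all literals of some clause $(u,v,w)$. Then $S$ crosses $\{u\bar v\}$ and $S'$ crosses $\{u\bar w\}$, a contradiction.

Now glue $k$ copies of the complete graph on $\Lambda$. We define one scenario for each ordering of the copies and each sequence of tests $(F_1,F_1'),\dots,(F_{k-1},F_{k-1}')$. Setting $F_k=\emptyset$, the $i$-th copy in the ordering has cost one on

$$F_1'\cup\dots\cup F_{i-1}'\cup F_i$$

and cost zero elsewhere. As $k$ is fixed, the number of scenarios is polynomial.

If the formula is satisfiable, choose in each copy the cut given by the same satisfying assignment, complemented if it contains the root. For any scenario, let $i$ be the first index such that this cut does not cross $F_i$. By (a), it crosses none of $F_1',\dots,F_{i-1}'$. The cut in the $i$-th copy thus has cost zero, so $\operatorname{opt}(k)=0$.

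Assume that the formula is unsatisfiable, and consider at most $2k-2$ cuts, each lying in one copy. We choose the ordering and the tests step by step, and mark cuts whose cost will be positive regardless of later choices. We maintain that all cuts in the copies already placed are marked, and that the $r$ remaining copies contain at most $2r-2$ unmarked cuts. For $r=1$ we are done, so let $r\ge2$.

If some remaining copy contains no unmarked cut, we place it next and use the test of type 3. This marks all cuts in the other remaining copies. Otherwise some remaining copy contains exactly one unmarked cut $S$, and another one contains an unmarked cut $S'$. We place the former copy next and use the test given by (b). This marks $S$ and $S'$ and preserves the invariant. In the resulting scenario, all cuts have positive cost. □

**Theorem 2** *For every fixed $\varepsilon\in(0,1)$ and with $k$ part of the input, it is NP-hard to distinguish instances with $\operatorname{opt}(k)=0$ from instances in which every family of value zero has more than $(1-\varepsilon)k\ln m$ cuts.*

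*Proof* Apply Example 2 to the instances of Proposition 1 and set $k=\kappa$. □

**Corollary 1** *Unless P = NP, there is no polynomial-time finite approximation with $2k-2$ cuts for any fixed $k\ge2$. Unless all problems in NP can be solved in quasi-polynomial time, there is no quasi-polynomial-time finite approximation with $(1-\varepsilon)k\ln m$ cuts for general $k$ and any fixed $\varepsilon\in(0,1)$.*

*Proof* Such algorithms would distinguish the two cases of Theorem 1 and Theorem 2, respectively. □

## 4 Quasi-polynomial Algorithms

In this section, we show that slightly more than $k\ln m$ cuts suffice, and that they can even attain the value $\operatorname{opt}(k)$.

Fix a threshold $\lambda\ge0$. A cut $S$ *covers* a scenario $c$ if $c(S)\le\lambda$, and it is *heavy* for $c$ otherwise. For a partition $\mathcal P$ of $V$ into at least two parts, let $h(\mathcal P,c)$ be the number of parts that are heavy for $c$. A cut is *compatible* with $\mathcal P$ if it is a union of parts. The first lemma is a variant of the contraction step in [2,16].

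**Lemma 1** *There is a randomized polynomial-time procedure $\operatorname{Contract}(\mathcal P,c)$ with the following property. If $h=h(\mathcal P,c)\ge1$, it merges parts of $\mathcal P$ so that their number decreases by $\lceil h/8\rceil$, and each compatible cut that covers $c$ remains compatible with probability at least $1/3$.*

*Proof* Let $S$ be a compatible cut that covers $c$. Then $|\mathcal P|\ge3$, as otherwise both parts would have cost $c(S)$ and $h$ would be zero.

If $h\le8$, we merge a uniformly random pair of parts. Among any three parts, two lie on the same side of $S$. Hence at least a third of all pairs do.

If $h>8$, we repeat the following step $\lceil h/8\rceil\le h/4$ times: choose an edge between different parts with probability proportional to its cost in $c$, and merge these two parts. Before each step, fewer than $h/8$ merges have taken place, so more than $3h/4$ of the original heavy parts are unchanged. The total cost of the edges between different parts therefore exceeds $3h\lambda/8$, and in particular it is positive. Since $c(S)\le\lambda$, the chosen edge belongs to $\delta(S)$ with probability at most $8/(3h)$. Summing over all steps gives at most $2/3$. □

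The following algorithm draws a new scenario for every contraction. Either some part already covers almost as many scenarios as the cut we are looking for, or the scenarios covered by that cut have many heavy parts on average and shrink the graph quickly.

---

**Algorithm 1** Covering many scenarios by one cut

**Input:** graph $G$, non-empty $R\subseteq U$, threshold $\lambda$
**Output:** a cut of $G$

1. Set $\mathcal P:=\{\{v\}\mid v\in V\}$ and $\mathcal L:=\emptyset$.
2. While $|\mathcal P|\ge2$:
   - add all parts of $\mathcal P$ to $\mathcal L$;
   - set $R':=\{c\in R\mid h(\mathcal P,c)\ge1\}$, and leave the loop if $R'=\emptyset$;
   - choose $c\in R'$ uniformly at random and set $\mathcal P:=\operatorname{Contract}(\mathcal P,c)$.
3. Return a cut in $\mathcal L$ that covers the largest number of scenarios in $R$.

---

**Lemma 2** *Let $0<\eta<1$, and assume that some cut $S$ covers a set $R^*\subseteq R$ with $|R^*|\ge|R|/k$. Then Algorithm 1 returns a cut covering at least $(1-\eta)|R^*|$ scenarios of $R$ with probability at least $n^{-a}$, where $a=8\ln(3k+1)/\eta$.*

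*Proof* We show by induction on $r$ that the success probability is at least $r^{-a}$ when starting from any partition $\mathcal P$ with $r$ parts with which $S$ is compatible. If some part covers at least $(1-\eta)|R^*|$ scenarios of $R$, the algorithm succeeds with certainty. This includes the case $r=2$.

Otherwise each part is heavy for more than $\eta|R^*|$ scenarios of $R^*$. Writing $h_c=h(\mathcal P,c)$, we obtain

$$\sum_{c\in R^*}h_c\ \ge\ \eta\, r\,|R^*|. \tag{1}$$

Each $c\in R^*$ with $h_c\ge1$ is chosen with probability at least $1/|R|$. By Lemma 1 and the induction hypothesis, the success probability is at least

$$
\begin{aligned}
\frac1{3|R|}\sum_{c\in R^*:\,h_c\ge1}\Big(r-\frac{h_c}8\Big)^{-a}
&\ \ge\ \frac{r^{-a}}{3|R|}\sum_{c\in R^*}\Big(e^{a h_c/(8r)}-1\Big)\\
&\ \ge\ \frac{r^{-a}\,|R^*|}{3|R|}\Big(e^{a\eta/8}-1\Big)\ \ge\ r^{-a}.
\end{aligned}
$$

The first inequality uses $1-x\le e^{-x}$ and the fact that terms with $h_c=0$ vanish on its right-hand side. The second follows from convexity and (1). The last holds since $e^{a\eta/8}-1=3k$. □

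**Theorem 3** *For $0<\varepsilon\le1$, there is a randomized algorithm with running time $n^{O(\log(2k)/\varepsilon)}N^{O(1)}$ that returns at most $\lceil(1+\varepsilon)k\ln m\rceil$ cuts whose value is at most $\operatorname{opt}(k)$ with probability at least $1-2^{-N}$.*

*Proof* Let $K=\lceil(1+\varepsilon)k\ln m\rceil$ and $\eta=\varepsilon/(1+\varepsilon)$. We test a threshold $\lambda$ as follows. Starting with $R=U$, we perform up to $K$ rounds. In each round, we run Algorithm 1 repeatedly, keep the best cut found, and remove the scenarios it covers from $R$. The test accepts if $R$ becomes empty. In that case it has found at most $K$ cuts of value at most $\lambda$.

Let $\lambda\ge\operatorname{opt}(k)$. In every round, one of the $k$ cuts of an optimal family covers at least $|R|/k$ scenarios of $R$. By Lemma 2, with $\lceil Mn^a\rceil$ repetitions the round removes at least $|R|/((1+\varepsilon)k)$ scenarios, except with probability at most $e^{-M}$. If no round fails, the number of scenarios left at the end is at most

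$$m\Big(1-\frac1{(1+\varepsilon)k}\Big)^{K}\ <\ m\,e^{-K/((1+\varepsilon)k)}\ \le\ 1,$$

so the test accepts.

The test always accepts $\lambda=\max_{c\in U}\sum_{e\in E}c_e$. By binary search, $O(N)$ tests yield an accepted integer $\lambda$ such that $\lambda=0$ or $\lambda-1$ has been rejected. For a suitable $M=N^{O(1)}$, with probability at least $1-2^{-N}$ no tested threshold of at least $\operatorname{opt}(k)$ is rejected. Then $\lambda\le\operatorname{opt}(k)$. The running time follows from $a=O(\log(2k)/\varepsilon)$. □

For fixed $k$, the factor in front of $\ln m$ can be made arbitrarily small by contracting $k$ partitions side by side.

**Theorem 4** *For fixed $k$ and fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm that returns at most $k+\varepsilon\ln m$ cuts whose value is at most $\operatorname{opt}(k)$ with probability at least $1-2^{-N}$.*

*Proof* Let $t=\lceil e^{k/\varepsilon}\rceil$. To test a threshold $\lambda$, we start with $k$ partitions $\mathcal P_1,\dots,\mathcal P_k$ into singletons. As long as all of them have at least two parts and some scenario $c$ satisfies

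$$h(\mathcal P_i,c)>|\mathcal P_i|/t\qquad\text{for all } i=1,\dots,k,$$

we choose $i$ uniformly at random and replace $\mathcal P_i$ by $\operatorname{Contract}(\mathcal P_i,c)$. Each iteration multiplies $\prod_i|\mathcal P_i|$ by at most $1-1/(8t)$. Hence there are at most $8tk\ln n$ iterations.

Let $\lambda\ge\operatorname{opt}(k)$, and let $S_1,\dots,S_k$ be an optimal family. In each iteration, some $S_i$ covers the scenario $c$. By Lemma 1, the property that $S_i$ is compatible with $\mathcal P_i$ for all $i$ is thus preserved with probability at least $1/(3k)$. It still holds at termination with probability at least $n^{-8tk\ln(3k)}$.

In this event, all partitions have at least two parts. Every scenario $c$ can therefore be assigned to an index $i$ with $h(\mathcal P_i,c)\le|\mathcal P_i|/t$. By averaging, for any set $R$ of scenarios assigned to $i$, some part of $\mathcal P_i$ is heavy for at most $|R|/t$ of them. Choosing parts greedily, we cover all scenarios assigned to $i$ by at most $1+\ln m/\ln t$ cuts. The total number of cuts is at most $k+k\ln m/\ln t\le k+\varepsilon\ln m$.

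The outcome of each run can be verified. Polynomially many repetitions and the binary search from the proof of Theorem 3 give the result. □

For fixed $m$ and $\varepsilon<1/\ln m$, Theorem 4 returns at most $k$ cuts. It thus contains a randomized version of [5, Corollary 4].

## 5 Approximation Complexity

The instances of Theorem 2 are stars, on which the greedy set cover method runs in polynomial time. It is therefore natural to ask whether the exponent $\log k$ in Theorem 3 can be avoided. We show that it cannot, even if we allow any constant multiple of $k\ln m$ cuts and any finite loss in the objective value.

We use the Exponential Time Hypothesis (ETH) through the following consequence [13]: there is a constant $\sigma>0$ such that 3-colorability of graphs with $\nu$ nodes cannot be decided in time $O(2^{\sigma\nu})$.

The scenarios in our reduction are translations of a finite vector space, so that a cut has cost zero in many scenarios only if it contains a large affine subspace. Translations over a prime field and a root that absorbs forbidden nodes also appear in [14]. The gap comes from the classical fact that a totally isotropic subspace has at most half the dimension of the space.

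Throughout, $J$ is a graph with $\nu$ nodes, $s$ is a positive integer, and $q$ is an odd prime with

$$q^s\ \ge\ 3^{\lceil\nu/s\rceil}. \tag{2}$$

We set $d=4s$ and $\Gamma=\mathbb F_q^d\times\mathbb F_q^d$.

**Lemma 3** *In time polynomial in $q^d$ and $\nu$, one can construct a non-empty set $A\subseteq\Gamma$ with the following properties.*

(a) *If $J$ is 3-colorable, then $A$ contains $\{(p,Wp)\mid p\in\mathbb F_q^d\}$ for some linear map $W$.*

(b) *Otherwise $A$ contains no affine subspace of dimension $d$.*

*Proof* Split the nodes of $J$ into $s$ groups of size at most $\lceil\nu/s\rceil$. By (2), we can identify the proper 3-colorings of group $i$ with the elements of a set $H_i\subseteq\mathbb F_q^s$. We call $v\in H_i$ and $w\in H_j$ *consistent* if either $i=j$ and $v=w$, or $i\ne j$ and no edge between the two groups is monochromatic.

Write the vectors of $\mathbb F_q^d$ as four blocks of length $s$, and let $e_1,\dots,e_s$ be the unit vectors of $\mathbb F_q^s$. The set $A$ consists of all $(p,y)\in\Gamma$ that satisfy $p^\top y=0$ and the following conditions for all $i,j$:

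1. if $p=0$, then $y=0$;
2. if $p=(e_i,0,0,0)$, then $y=(0,0,v,0)$ with $v\in H_i$;
3. if $p=(0,e_j,0,0)$, then $y=(0,0,0,w)$ with $w\in H_j$;
4. if $p=(e_i,e_j,0,0)$, then $y=(0,0,v,w)$ with consistent $v\in H_i$ and $w\in H_j$.

Note that $0\in A$.

For (a), take a proper 3-coloring of $J$, and let $B$ be the $s\times s$ matrix whose $i$-th column encodes its restriction to group $i$. Define

$$W(p_1,p_2,p_3,p_4)=(-B^\top p_3,\ -B^\top p_4,\ Bp_1,\ Bp_2).$$

Then $p^\top Wp=0$ for all $p$, and conditions 1–4 hold for $y=Wp$.

For (b), assume that $z+L\subseteq A$ for a linear subspace $L$ of dimension $d$. Let $Q(p,y)=p^\top y$, and let $\beta(x,x')=Q(x+x')-Q(x)-Q(x')$ be the associated symmetric bilinear form on $\Gamma$, which is non-degenerate. As $Q$ vanishes on $A$, all $x,x'\in L$ satisfy

$$\beta(x,x')=Q(z+x+x')-Q(z+x)-Q(z+x')+Q(z)=0.$$

Thus $L\subseteq L^\perp$, and equality holds because $\dim L^\perp=2d-d=d$. Since $q$ is odd, we have $Q(x)=\beta(x,x)/2=0$ for $x\in L$. Hence

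$$\beta(z,x)=Q(z+x)-Q(z)-Q(x)=0\qquad\text{for all }x\in L.$$

This shows $z\in L^\perp=L$, so $L\subseteq A$.

By condition 1, the projection $(p,y)\mapsto p$ is injective on $L$. Therefore $L$ is the graph of a linear map $W$ defined on all of $\mathbb F_q^d$. Conditions 2 and 3 give $v_i\in H_i$ and $w_j\in H_j$ with

$$W(e_i,0,0,0)=(0,0,v_i,0),\qquad W(0,e_j,0,0)=(0,0,0,w_j).$$

By linearity and condition 4, the colorings $v_i$ and $w_j$ are consistent for all $i,j$. In particular $v_i=w_i$, and $v_1,\dots,v_s$ form a proper 3-coloring of $J$. □

The next lemma turns the loss of one dimension into a factor of $q$ in the number of cuts, and multiplies this factor with the gap of a set cover instance.

**Lemma 4** *Let $(\Omega,\mathcal T)$ be a set cover instance with optimal value $\tau$. In time polynomial in $q^d$, $\nu$, $|\Omega|$ and $|\mathcal T|$, one can construct a graph with $m=q^{2d}|\Omega|$ scenarios, all with costs zero or one, such that the following holds.*

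(a) *If $J$ is 3-colorable, then $\operatorname{opt}(q^d\tau)=0$.*

(b) *Otherwise every family of value zero has at least $q^{d+1}\tau$ cuts.*

*Proof* Let $A$ be given by Lemma 3, and consider the complete graph on $A\cup\{*\}$ with root $*$. For $z\in\Gamma$, let $\pi(z)=z$ if $z\in A$ and $\pi(z)=*$ otherwise. For $g\in\Gamma$, let $F_g$ be the set of edges $\{z,\pi(z+g)\}$ with $z\in A$, where loops are omitted.

For a cut $\emptyset\ne Z\subseteq A$, define

$$L_Z=\{g\in\Gamma\mid Z+g=Z\}.$$

If $Z$ does not cross $F_g$, then $Z+g\subseteq Z$, so $g\in L_Z$ by finiteness. Conversely, if $g\in L_Z$, then $z\in Z$ is equivalent to $z+g\in Z$, so $Z$ does not cross $F_g$.

Glue one copy of this complete graph for each pair $(b,T)\in\mathbb F_q^d\times\mathcal T$. The scenarios are indexed by the pairs $(g,\omega)\in\Gamma\times\Omega$. If $\omega\notin T$, all edges of copy $(b,T)$ have cost one. If $\omega\in T$, the edges of $F_{g-(0,b)}$ have cost one in this copy, and the others have cost zero. Consequently, a cut $Z$ lying in copy $(b,T)$ has cost zero in scenario $(g,\omega)$ if and only if

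$$\omega\in T\qquad\text{and}\qquad g\in(0,b)+L_Z. \tag{3}$$

For (a), let $Z\subseteq A$ be the graph of a linear map $W$, so that $L_Z=Z$. We choose $Z$ in each copy $(b,T)$ for which $T$ belongs to a fixed optimal cover. These are $q^d\tau$ cuts. Given a scenario $((p,y),\omega)$, condition (3) holds for $b=y-Wp$ and a set $T\ni\omega$ of the cover.

For (b), note that $L_Z$ is an additive subgroup of $\Gamma$. It is thus a linear subspace, since $q$ is prime. For $z\in Z$ we have $z+L_Z\subseteq Z\subseteq A$, so Lemma 3 gives $|L_Z|\le q^{d-1}$.

Now consider a family of $K$ cuts of value zero, each lying in one copy. Count the pairs consisting of a cut of the family and a vector $g\in\Gamma$ that satisfy the second condition in (3). Each cut occurs in at most $q^{d-1}$ pairs. Each $g$ occurs in at least $\tau$ pairs, because the sets $T$ of the corresponding cuts must cover $\Omega$. Hence $Kq^{d-1}\ge q^{2d}\tau$. □

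**Theorem 5** *Assume ETH, and let $k$ be part of the input.*

(i) *For every constant $C>0$ there is $\rho>0$ such that no finite approximation with $Ck\ln m$ cuts runs in time $N^{\rho\log_2k+O(1)}$.*

(ii) *For every constant $D\ge1$ there is $\rho>0$ such that no finite approximation with $k\,m^{\rho}$ cuts runs in time $O(N^D)$.*

*Proof* Let $J$ be a graph with $\nu$ nodes, where $\nu$ is large.

For (i), fix an odd prime $q>4C$ and let $s=\lceil\sqrt\nu\,\rceil$, so that (2) holds. Pad the encoding of $J$ to length $q^{2d}$. Applying Proposition 1 with $\varepsilon=1/2$ to the language of padded 3-colorable graphs yields $(\Omega,\mathcal T)$ and $\kappa$ with $|\Omega|\ge q^{2d}$. We apply Lemma 4 and set $k=q^d\kappa$. Note that $k\le m\le|\Omega|^2$.

If $J$ is 3-colorable, then $\tau\le\kappa$ and hence $\operatorname{opt}(k)=0$. Otherwise the number of cuts in any family of value zero is at least

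$$q^{d+1}\tau\ >\ \frac q2\,k\ln|\Omega|\ \ge\ \frac q4\,k\ln m\ >\ Ck\ln m.$$

A finite approximation with $Ck\ln m$ cuts thus returns a family of value zero if and only if $J$ is 3-colorable.

The construction time, $N$ and $k$ are all at most $2^{\gamma\sqrt\nu}$, where $\gamma$ depends only on $C$. A running time of $N^{\rho\log_2k+O(1)}$ would therefore decide 3-colorability in time $2^{\rho\gamma^2\nu+O(\sqrt\nu)}$. This contradicts ETH if $\rho<\sigma/\gamma^2$.

For (ii), let $s$ be a constant to be chosen below, and let $\theta=3^{\lceil\nu/s\rceil/s}$. By Bertrand's postulate there is an odd prime $q$ with $\theta\le q\le4\theta$. It satisfies (2) and can be found by trial division. We apply Lemma 4 to the set cover instance with one element and one set, and let $k=q^d$. Then $m=q^{8s}$.

If $J$ is 3-colorable, then $\operatorname{opt}(k)=0$. Otherwise the value zero requires at least $qk=k\,m^{1/(8s)}$ cuts. Hence a finite approximation with $k\,m^\rho$ cuts decides 3-colorability for $\rho=1/(9s)$.

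Since $q^d\le4^{4s}\,3^{4\lceil\nu/s\rceil}$, the construction time and $N$ are $O(2^{\gamma'\nu/s})$ for fixed $s$, where $\gamma'$ is an absolute constant. A running time of $O(N^D)$ thus contradicts ETH if we choose $s>D\gamma'/\sigma$. □

**Corollary 2** *Assume the randomized ETH, let $k$ be part of the input, and fix $\varepsilon\in(0,1)$. For the minimum cut problem with non-negative costs, the following statements hold for randomized algorithms.*

1. *With $\lceil(1+\varepsilon)k\ln m\rceil$ cuts, the optimal value of Problem (M³) can be matched in time $N^{O(\log 2k)}$, while no finite approximation is possible in time $N^{o(\log k)+O(1)}$.*
2. *With $(1-\varepsilon)k\ln m$ cuts, no finite approximation is possible in quasi-polynomial time.*
3. *With $k\,m^{o(1)}$ cuts, no finite approximation is possible in polynomial time.*

*Proof* The first statement follows from Theorem 3 and Theorem 5(i). The second follows from Corollary 1, since the hypothesis excludes quasi-polynomial algorithms for 3-colorability. The third follows from Theorem 5(ii). □

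For fixed $k\ge2$, Theorems 1 and 4 leave a gap between $2k-1$ and $k+\varepsilon\ln m$ cuts. We do not know whether a polynomial-time finite approximation is possible with a number of cuts that depends only on $k$.
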